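# A Short Proof that the Jaccard Index of Probability Distributions is Pareto Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality theorem of Moulton and Jiang says that a sampling method which beats the probability Jaccard index $\mathrm{J}_{\mathcal P}$ on one pair of distributions must fall below it on a closer pair. We give a short direct proof, with no induction and no auxiliary lemmas. It also shows that the losing pair can be taken arbitrarily close together. The printed theorem further asserts that the losing pair shares a member with the winning pair. We prove this on three elements, and in general when the loss is measured on a single element. For the total collision probability on four or more elements, we show that it is false.

## I. Introduction

MinHash [1] draws one element from each finite set, using shared randomness, so that the samples of $X$ and $Y$ collide with probability $|X\cap Y|/|X\cup Y|$, their Jaccard index. Moulton and Jiang [2] studied an extension to probability distributions, $\mathcal P$-MinHash, whose collision probability is

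$$
\mathrm{J}_{\mathcal P}(x,y)=\sum_j \mathrm{J}_{\mathcal P}(x,y)_j,\qquad
\mathrm{J}_{\mathcal P}(x,y)_j=\frac{1}{\sum_l\max\left(\frac{x_l}{x_j},\frac{y_l}{y_j}\right)}. \tag{1}
$$

A term with $x_jy_j=0$ is defined to be zero. Their main result [2, Theorem IV.4] is that $\mathrm{J}_{\mathcal P}$ is Pareto optimal in a strong sense. A method that exceeds even one term of $\mathrm{J}_{\mathcal P}(x,y)$ must have total collision probability below $\mathrm{J}_{\mathcal P}$ on a pair at least as similar as $(x,y)$.

The same coupling was studied by Angel and Spinka [3] and by Li and Anantharam [4]. Bavarian et al. [5] determined the best worst-case collision probability at a given total variation distance, which is a different notion of optimality. Daliri, Musco and Suresh [6] gave a shorter proof of that bound at distances $1/d$, and posed Pareto optimality as a question. The only earlier proof of Pareto optimality we know is the one in [2].

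That proof uses a four-part algebraic lemma to evaluate $\mathrm{J}_{\mathcal P}$ term by term between $x$ and certain auxiliary distributions. It finds a loss on some terms. Gains on other terms might cancel this loss, so it follows those gains through an induction on the number of improvable terms. We keep the auxiliary distribution of [2] but approach it in steps on which *no* term is improvable. Cancellation is then impossible, and both the algebraic lemma and the induction become unnecessary.

One clause of the original statement needs correcting. As printed, it says that the losing pair has the form $(x,z)$ or $(y,z)$. The induction in [2] does not preserve this form, since it can return a pair $(z^a,z)$ containing neither $x$ nor $y$. Section V shows that the clause is false. Section IV proves all the other assertions under the original hypothesis, including the result as it is announced in the introduction of [2] and in the last sentence of the theorem.

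## II. Sampling Methods and the Terms of $\mathrm{J}_{\mathcal P}$

As in [2], the elements are $1,\dots,n$. A nonzero vector $x\ge0$ stands for the distribution $x/|x|$, where $|x|=\sum_jx_j$. Each term of (1) is symmetric and is unchanged by rescaling either argument. Inequalities between vectors, and the maximum $x\vee y$, are taken coordinatewise.

A *sampling method* $G$ is a family of jointly distributed random variables, one for each distribution, with $\Pr[G(x)=j]=x_j/|x|$.

We will use one immediate consequence of the definition, also noticed in [2]:

$$
u\le v\ \text{ and }\ u_j=v_j\quad\Longrightarrow\quad \mathrm{J}_{\mathcal P}(u,v)_j=\frac{v_j}{|v|}=\Pr[G(v)=j]. \tag{2}
$$

Indeed, every maximum in the denominator equals $v_l/v_j$, unless $v_j=0$, in which case all three quantities vanish. No method can exceed such a term, because a collision on $j$ requires $G(v)=j$.

## III. Intuition from Sets

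Identify sets with their uniform distributions, and suppose that $G(X)=G(Y)$ with probability above $|X\cap Y|/|X\cup Y|$. This fraction is the probability that $G(X\cup Y)$ lands in $X\cap Y$. So sometimes $X$ and $Y$ collide while $G(X\cup Y)$ lands elsewhere, say in $X\setminus Y$. Then $G(X\cup Y)$ lies in $X$ without matching $G(X)$. Hence the pair $(X,X\cup Y)$ collides with probability below $|X|/|X\cup Y|$, its Jaccard index.

For vectors the union becomes $x\vee y$. We grow $x$ into $x\vee y$ gradually and look for a step where the sample moves to an element whose weight has not grown. Forbidding such moves is the idea behind consistent weighted sampling [7] and counterfactual stability [8]. Locating one along a path is a standard hybrid argument.

## IV. Pareto Optimality of $\mathrm{J}_{\mathcal P}$

**Theorem IV.1.** *Suppose a sampling method $G$ satisfies $\Pr[G(x)=G(y)=i]>\mathrm{J}_{\mathcal P}(x,y)_i$. Then there are distributions $u,v$ such that:*

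1. *$\Pr[G(u)=G(v)]<\mathrm{J}_{\mathcal P}(u,v)$.*
2. *Any two of $x,y,u,v$ have similarity at least $\mathrm{J}_{\mathcal P}(x,y)$.*
3. *$\mathrm{J}_{\mathcal P}(u,v)>\mathrm{J}_{\mathcal P}(x,y)$, and $\mathrm{J}_{\mathcal P}(u,v)$ can be made arbitrarily close to $1$.*

*In particular, since exceeding the sum in (1) requires exceeding one of its terms, $\mathrm{J}_{\mathcal P}$ is Pareto optimal.*

*Proof.* The hypothesis forces $x_i,y_i>0$. Rescale so that $x_i=y_i=1$, and let $z=x\vee y$. By (1),

$$
\Pr[G(z)=i]=1/|z|=\mathrm{J}_{\mathcal P}(x,y)_i<\Pr[G(x)=G(y)=i].
$$

So for some $k\ne i$, with positive probability $G(x)=G(y)=i$ and $G(z)=k$. By symmetry assume $x_k\ge y_k$.

Cut $[0,1]$ at finitely many points, including every ratio $x_j/y_j$ that lies in $(0,1)$. The vector $x\vee ty$ runs from $x$ at $t=0$ to $z$ at $t=1$. On the event above, its sample is not $k$ at the start and is $k$ at the end. Hence for one of the pieces $[s,t]$, the vectors $u=x\vee sy$ and $v=x\vee ty$ satisfy

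$$
\Pr[G(u)\ne k,\ G(v)=k]>0. \tag{3}
$$

We have $\frac st v\le u\le v$. No ratio lies strictly between $s$ and $t$, so each $j$ falls under one of two cases, and (2) applies in both.

- If $x_j\ge ty_j$, then $u_j=v_j$, so $\mathrm{J}_{\mathcal P}(u,v)_j=\Pr[G(v)=j]$.
- If $x_j\le sy_j$, then $u_j=\frac st v_j$, so $\mathrm{J}_{\mathcal P}(u,v)_j=\Pr[G(u)=j]$. (When $s=0$, both sides are zero.)

Either way, $\Pr[G(u)=G(v)=j]\le\mathrm{J}_{\mathcal P}(u,v)_j$. The element $k$ falls under the first case, where (3) makes this inequality strict. Summing over $j$ proves part 1.

For part 2, each of $x,y,u,v$ has the form $w=\alpha x\vee\beta y$ with $\alpha,\beta\ge0$ not both zero. When $x_jy_j>0$, any such $w$ satisfies $w_l/w_j\le\max(x_l/x_j,\,y_l/y_j)$. So replacing $x,y$ by two such vectors lowers no term of (1).

For part 3, both cases above give $\mathrm{J}_{\mathcal P}(u,v)_j\ge u_j/|v|$. Therefore

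$$
\mathrm{J}_{\mathcal P}(u,v)\ge |u|/|v|\ge1-(t-s)|y|/|x|,
$$

which is as close to $1$ as we like if the cuts are fine enough. Finally $\mathrm{J}_{\mathcal P}(x,y)<1$, because $\mathrm{J}_{\mathcal P}(x,y)_j\le x_j/|x|$ for all $j$, strictly for $j=i$ by hypothesis. ∎

The same argument gives two valid forms of the clause about $(x,z)$ and $(y,z)$.

**Corollary IV.2.** *Under the same hypothesis, and after possibly exchanging $x$ and $y$, there are $z$ and $k$ such that $\mathrm{J}_{\mathcal P}(x,z)$ and $\mathrm{J}_{\mathcal P}(y,z)$ are at least $\mathrm{J}_{\mathcal P}(x,y)$, and*

$$
\Pr[G(x)=G(z)=k]<\mathrm{J}_{\mathcal P}(x,z)_k .
$$

*If $n\le3$, then also $\Pr[G(x)=G(z)]<\mathrm{J}_{\mathcal P}(x,z)$.*

*Proof.* Take $z$ and $k$ as above. The argument for part 2 applies to $z$. By (2), $\mathrm{J}_{\mathcal P}(x,z)_k=\Pr[G(z)=k]$, and we saw that $G(x)\ne k=G(z)$ with positive probability.

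If $n\le3$, at most one ratio $r$ lies in $(0,1)$, since neither $i$ nor $k$ supplies one. Cut only at $r$, if it exists. Since $x\vee ry=x$, the pair satisfying (3) must be $(x,z)$. ∎

## V. The Losing Pair May Avoid Both $x$ and $y$

This section is not used in the proof above. It shows that Theorem IV.1 cannot require the losing pair to contain $x$ or $y$.

Recall that $\mathcal P$-MinHash is $H(w)=\arg\min_jE_j/w_j$, where the seed $E$ consists of independent exponential variables of rate $1$. Up to ties, $H(u)=H(v)=j$ means that $E_l\ge E_j\max(u_l/u_j,v_l/v_j)$ for all $l\neq j$. Integrating over $E_j$ shows that this has probability $\mathrm{J}_{\mathcal P}(u,v)_j$, as in [2, 3]. The case $u=v$ shows that $H$ is a sampling method.

**Theorem V.1.** *Let $x=(1,2,1,0)$ and $y=(0,1,2,1)$, padded with zeros if $n>4$. There is a sampling method $G$ with*

$$
\Pr[G(x)=G(y)=2]>\mathrm{J}_{\mathcal P}(x,y)_2,\qquad \Pr[G(x)=G(y)]>\mathrm{J}_{\mathcal P}(x,y),
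$$

*such that for every distribution $w$,*

$$
\Pr[G(x)=G(w)]\ge\mathrm{J}_{\mathcal P}(x,w),\qquad\Pr[G(y)=G(w)]\ge\mathrm{J}_{\mathcal P}(y,w).
$$

*Proof.* We rearrange the outputs of $H$ among five kinds of seed. The events below are disjoint. Each has positive probability, since it contains a neighborhood of the example shown.

| Event | $H(x)$ | $H(y)$ | Extra condition | Example $(E_1,\dots,E_4)$ |
|---|---|---|---|---|
| $A_1$ | 1 | 2 | none | $(1,3,9,9)$ |
| $A_2$ | 2 | 3 | none | $(1,1,1,1)$ |
| $A_3$ | 3 | 4 | none | $(9,9,3,1)$ |
| $A_4$ | 1 | 3 | $E_4<E_1$ | $(4,9,5,3)$ |
| $A_5$ | 2 | 4 | $E_1<E_4$ | $(3,5,9,4)$ |

Fix $0<\varepsilon<\min_r\Pr[A_r]$. The law $\mu$ of the seed can be written as

$$
\mu=(1-5\varepsilon)\nu+\varepsilon\sum_{r=1}^5\mu(\cdot\mid A_r)
$$

for some probability measure $\nu$. So $H$ can be run as follows, with all random choices shared among the inputs. With probability $1-5\varepsilon$, use a seed drawn from $\nu$. Otherwise draw one seed from each $\mu(\cdot\mid A_r)$, form the list $h(w)$ of the five resulting samples of $w$, and output the entry in a uniformly random position.

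Define $G$ in the same way, but replace each $h(w)$ by a rearrangement $g(w)$ before the position is drawn. This preserves the distribution of each sample. We take

$$
\begin{aligned}
h(x)&=(1,2,3,1,2), & g(x)&=(2,3,1,1,2),\\
h(y)&=(2,3,4,3,4), & g(y)&=(2,3,4,3,4).
\end{aligned}
$$

The pair $(x,y)$ gains probability $\varepsilon$ of colliding on each of the elements $2$ and $3$, and loses nothing.

For any other distribution $w$, write $h(w)=(a,b,c,d,e)$. It suffices to find a rearrangement $g(w)$ that agrees with $g(x)$ in at least as many positions as $h(w)$ agrees with $h(x)$, and likewise for $y$.

Suppose first that $(a,c)\ne(1,4)$. Leave $d$ and $e$ in place. Among $a,b,c$, move a $2$ to the first position if there is one, and a $3$ to the second if there is one. If $a=1$ or $c=4$, move that entry to the third position. Within the first three positions, each value accounted for at most one agreement with $h(x)$ and at most one with $h(y)$. These moves restore every such agreement.

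Now suppose that $h(w)=(1,b,4,d,e)$. By the extra conditions in $A_4$ and $A_5$, $d=1$ implies $w_1>w_4$, while $e=4$ implies $w_4>w_1$. So $d=1$ implies $e\ne4$. Choose $g(w)$ from the following table, where brackets denote indicators.

| Case | $g(w)$ | Agreements of $h(w)$ with $h(x)$ | Agreements of $h(w)$ with $h(y)$ |
|---|---|---|---|
| $b=2$ | $(2,4,1,d,e)$ | $2+[d=1]+[e=2]$ | $1+[d=3]+[e=4]$ |
| $b=3$ | $(1,3,4,d,e)$ | $1+[d=1]+[e=2]$ | $2+[d=3]+[e=4]$ |
| $b\notin\{2,3\},\ d\ne1$ | $(b,d,4,1,e)$ | $1+[e=2]$ | $1+[d=3]+[e=4]$ |
| $b\notin\{2,3\},\ d=1$ | $(e,b,1,1,4)$ | $2+[e=2]$ | $1$ |

In each row, comparing $g(w)$ with $g(x)=(2,3,1,1,2)$ and $g(y)=(2,3,4,3,4)$ gives at least the listed numbers of agreements. ∎

## VI. Conclusion

The optimality of $\mathrm{J}_{\mathcal P}$ follows from the argument for sets, applied along a path. A method that beats $\mathrm{J}_{\mathcal P}$ must sometimes move its sample to an element whose weight has not grown. At the step where this happens it loses a collision that no other element can repay. The two ends of that step can be arbitrarily similar, but on four or more elements they need not include either original distribution.
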